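# Freezing and the Limit of Temporal Decorrelation in the Hamiltonian Spatio-Temporal Model at Strong Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Hamiltonian spatio-temporal model of Mazumder, Banerjee and Bhattacharya, one draw of a Gaussian potential drives a damped leap-frog recursion at all times. We ask how small its temporal correlations can be made. The potential has squared exponential covariance, and its amplitude, measured by a coupling constant $\kappa$, tends to infinity with all other parameters fixed. For all damping parameters $\alpha,\beta\in(-1,1)$, the time series at a given location converges to a limit with probability $\kappa^{-1+o(1)}$. These rare frozen paths keep the average correlation above $\kappa^{-1-o(1)}$ over every horizon $N\ge\kappa^4$. When $\alpha\beta=0$, we prove a matching upper bound for $\kappa\le N\le\kappa^A$, with $A$ arbitrary and fixed. The lower bounds require following a noise-free chaotic orbit for nearly $\kappa^4$ steps, until it finds a stable equilibrium.

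**Keywords:** Gaussian potential, Hyperbolic times, Lagged correlation, Leap-frog algorithm, Spatio-temporal modeling.

## 1 Introduction

Many dynamic spatio-temporal models leave the law of motion unspecified and give it a Gaussian process prior. Guha and Bhattacharya (2014) did this for a state-space model, with a covariance analysis aimed at small departures from linearity. Mazumder, Banerjee and Bhattacharya (2022), henceforth MBB, placed the prior on the potential of a damped leap-frog scheme. Bhattacharya (2026) studied that scheme as the step size tends to zero. Long compositions also occur in deep Gaussian processes (Kozdoba and Mannor, 2026), but there each layer has its own independent function.

A principal aim of MBB is that correlations vanish at long lags. Their recursion receives no new randomness after time zero, so any forgetting must come from chaos. This suggests taking a potential of large amplitude, for which the recursion resembles the standard map with a large coefficient.

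Such maps expand on most of the phase space, but a visit to the remainder can undo all the earlier expansion. Blumenthal, Xue and Young (2017) overcame this by adding noise at each step. Without noise, Blumenthal (2017) obtained correlation bounds for the standard map at times small compared with the seventh root of the coefficient. In one dimension, Takahasi (2009) showed that chaos prevails in large-amplitude families of circle maps with a fixed number of critical points.

These works do not say how much decorrelation the MBB model can achieve. We show that the limit is set by rare realizations in which the path stops moving, and we find the exponent of their probability for all damping parameters. This gives a lower bound on long-run correlation at strong coupling. The bound is attained, up to a subpolynomial factor and on polynomial horizons, when one damping parameter is zero.

Section 2 gives the model and the results, and Section 3 concludes. Appendix A derives the reduced recursion, and Appendix B contains the proofs.

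## 2 The Hamiltonian model at strong coupling

### 2.1 The leap-frog recursion and its coupling constant

Fix a location $s$ with mass $M_s>0$, a step $\delta t>0$, and $\alpha,\beta\in(-1,1)$. Write $Y_n=Y(s,n\delta t)$ for the observed process and $X_n=X(s,n\delta t)$ for the latent one. The MBB model is

$$
\begin{aligned}
Y_{n+1}&=\beta Y_n+\frac{\delta t}{M_s}\Big(\alpha X_n-\frac{\delta t}{2}V'(Y_n)\Big),\\
X_{n+1}&=\alpha^2X_n-\frac{\delta t}{2}\big\{\alpha V'(Y_n)+V'(Y_{n+1})\big\}.
\end{aligned}\tag{1}
$$

We use their main specification.

- **A1.** $Y_0$ and $X_0$ are centered Gaussian variables with positive variances.
- **A2.** $V$ is a centered Gaussian process with covariance $\sigma^2e^{-\eta_3(x-x')^2}$, and $V,Y_0,X_0$ are independent.

Put
$$y_n=\sqrt{2\eta_3}\,Y_n,\quad a=\alpha^2+\beta,\quad b=\alpha^2\beta,\quad \kappa=\frac{(1+\alpha)\eta_3\sigma(\delta t)^2}{M_s}.$$
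Eliminating the latent process gives

$$y_{n+1}+by_{n-1}=g(y_n)\quad(n\ge1),\qquad g(y)=ay+\kappa F(y).\tag{2}$$

Here $F=-W'$, and $W$ is centered Gaussian with covariance $e^{-(x-x')^2/2}$. The first step is
$$y_1=\beta y_0+\frac{\kappa F(y_0)}{1+\alpha}+\xi,\qquad \xi=\frac{\sqrt{2\eta_3}\,\alpha\,\delta t\,X_0}{M_s}.$$
Throughout, $\kappa\to\infty$ means $\sigma\to\infty$ with everything else fixed.

### 2.2 Freezing and the correlation floor

**Definition 1.** The path *freezes* if $Y_n$ converges as $n\to\infty$. With $\bar y_N=N^{-1}\sum_{n=1}^Ny_n$, the *average correlation* is
$$\rho_N=\frac{\operatorname{var}(\bar y_N)}{N^{-1}\sum_{n=1}^N\operatorname{var}(y_n)}
=\frac{N^{-2}\sum_{n,n'=1}^N\operatorname{cov}(Y_n,Y_{n'})}{N^{-1}\sum_{n=1}^N\operatorname{var}(Y_n)}.$$

Thus $1/\rho_N$ is the effective sample size of $N$ observations. Let $d=4$ if $\alpha\beta\ne0$, and $d=2$ if $\alpha\beta=0$. All three theorems assume A1 and A2.

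**Theorem 2.1.** *For all $\alpha,\beta\in(-1,1)$, all $\gamma>0$ and all sufficiently large $\kappa$,*
$$\kappa^{-1-\gamma}\le P(\text{the path freezes})\le\frac{2(1+b)^2}{\sqrt{6\pi}\,(1-\alpha^2)(1-\beta)}\,\kappa^{-1}.$$
*Moreover, with probability at least $\kappa^{-1-\gamma}$, $y_n$ has a limit exceeding $\kappa-1$ and stays within $1/\kappa$ of it for all $n\ge\kappa^d/\log^3\kappa$.*

Frozen paths settle far from the mean, so they contribute to the covariance at all later times.

**Theorem 2.2.** *For all $\alpha,\beta\in(-1,1)$, all $\gamma>0$ and all sufficiently large $\kappa$,*
$$\operatorname{var}(\bar y_N)\ge\kappa^{1-\gamma}\quad\text{and}\quad\rho_N\ge\kappa^{-1-\gamma}\qquad\text{for every }N\ge\kappa^d.$$

The next result shows that this exponent cannot be improved in general.

**Theorem 2.3.** *Let $\alpha\beta=0$, $\gamma>0$ and $A>2$. For all sufficiently large $\kappa$,*
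$$\rho_N\le\kappa^{-1+\gamma}\qquad\text{for }\kappa\le N\le\kappa^A.$$
*Hence $\rho_N=\kappa^{-1+o(1)}$ uniformly for $\kappa^2\le N\le\kappa^A$.*

**Remark 1.** The variances are bounded in $n$, so Theorem 2.2 contradicts the purely temporal case of MBB's Theorem 2.1. The last bound in their proof contains a term proportional to $(1-|\beta|^{h-h'})/M_s$. At a fixed location, this term does not vanish as the lag $h-h'$ grows.

### 2.3 Connection to chaotic maps with large coefficient

A stable equilibrium exists with probability of order $1/\kappa$. The difficulty is to show that the path finds it. For $b\neq0$, the target is a square of side about $1/\kappa$ in a region of side about $\kappa$, so the search takes about $\kappa^4$ steps. Meanwhile the orbit repeatedly visits places where $g'$ is small. We show that, conditionally on the equilibrium, it fails to recover from these visits at a rate of at most $\kappa^{-4+o(1)}$. Capture can therefore compete with failure.

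Several tools are borrowed:

- Revealing a random environment along a path goes back at least to Kesten and Papanicolaou (1980).
- Losses by products of distances appear in Kaloshin and Hunt (2007).
- Our determinant bound is of the type due to Wegner (1981).
- Our *records* are the hyperbolic times of Pliss (1972) and Alves, Bonatti and Viana (2000).
- The distortion radius in Lemma B.8 follows Tsujii (1993).

## 3 Summary and conclusion

At strong coupling the MBB process freezes with probability $\kappa^{-1+o(1)}$. Consequently a record of length $N\ge\kappa^4$ at one location has effective sample size at most $\kappa^{1+o(1)}$, however large $N$ is. For $\alpha\beta=0$ this order is attained on all polynomial horizons beyond $\kappa^2$. We have not proved a matching correlation upper bound for $\alpha\beta\ne0$, or for $N\to\infty$ with $\kappa$ fixed.

## Appendix A. Derivation of equation (2)

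Let $U_n=\alpha X_n-\frac{\delta t}{2}V'(Y_n)$. Then (1) gives
$$Y_{n+1}-\beta Y_n=\frac{\delta t}{M_s}U_n,\qquad U_n=\alpha^2U_{n-1}-\frac{\delta t}{2}(1+\alpha)V'(Y_n).$$
Eliminate $U_n$ and $U_{n-1}$, and substitute $V(x)=\sigma W(\sqrt{2\eta_3}\,x)$.

## Appendix B. Proofs of our results

### B.1 Notation and Gaussian estimates

Fix $0<\varepsilon<1/100$ and set
$$L=\log\kappa,\quad\Lambda=\kappa L^2,\quad I=[-\Lambda,\Lambda],\quad\lambda=\kappa^{1-20\varepsilon},\quad\ell=\frac{\lambda^2}{16\Lambda}.$$
Unless stated otherwise, integers such as $m$ and $M$ are chosen before $\kappa$, and constants $C$ may depend on them. We write $x\lesssim y$ for $x\le\kappa^{o(1)}y$, and $|S|$ for Lebesgue measure. Points are *separated* if their mutual distances are at least 1.

Let $K$ be a large constant depending on $\alpha,\beta$. Let $\mathcal R$ be the event that the following hold on $[-\kappa^2,\kappa^2]$:

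- (R1) $|F|,|F'|,|F''|\le L$.
- (R2) $F''$ has at most $L^3$ zeros in each unit interval.
- (R3) Each interval of length $L^4$ contains points where $F>K$ and points where $F<-K$.

**Lemma B.1.** *$P(\mathcal R^c)$ decays faster than any power of $\kappa$. On $\mathcal R$, if $|y_0|,|\xi|\le L+1$, the whole orbit lies in $\frac12I$. The complement of these conditions contributes $o(1)$ to $E\sup_ny_n^2$.*

*Proof.* The series $W(z)=e^{-z^2/2}\sum_k\xi_kz^k/\sqrt{k!}$, with independent standard normal $\xi_k$, extends $W$ to an entire function. Apply stationarity and the Borell inequality to the discs of radius 4 about the integers $|j|\le\kappa^2+1$. Outside probability $\kappa^Ce^{-L^2/C}$, (R1) holds on these discs and $|F''(j)|\ge e^{-L^2}$. Jensen's formula then gives (R2).

The values of $F$ at $\lfloor L^3/2\rfloor$ consecutive points of $L\mathbb Z$ are independent up to total variation $e^{-L^2/C}$. A union bound gives (R3).

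The linear part of (2) has roots $\alpha^2$ and $\beta$. Hence
$$\max_{n\le N+1}|y_n|\le C\Big(|y_0|+|\xi|+\kappa\max_{n\le N}|F(y_n)|\Big),$$
and the second claim follows by induction. Since $\sup_y|F(y)|/\sqrt{1+|y|}$ has all moments, the same inequality gives $E\sup_ny_n^4\le\kappa^C$. Cauchy–Schwarz gives the last claim. $\square$

**Lemma B.2.** *Condition on $F(x_i),F'(x_i)$ for $i\le k$. Write $\langle x\rangle=\min(1,|x|)$ and $\Pi=\prod_i\langle x-x_i\rangle^2$. With $C$ depending only on $k$:*

1. *$\operatorname{sd}F(x)\ge\Pi/C$ and $\operatorname{sd}(F'(x)\mid F(x))\ge\Pi/C$.*
2. *If the $x_i$ are separated, then $\operatorname{sd}F'(x)\ge\min_i\langle x-x_i\rangle/C$.*

*Proof.* Suppose a bound fails along a sequence of configurations. Pass to a subsequence on which all differences converge in $[-\infty,\infty]$. In each group of merging points, replace the data by Hermite divided differences, placing $x$ last. For part 2, use $(F'(x)-F'(x_i))/(x-x_i)$ if $x$ merges with $x_i$.

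These variables converge to nonzero multiples of successive derivatives of $F$ at distinct points, and groups drifting apart become independent. The limiting Gaussian vector is nondegenerate, because the spectral density is positive almost everywhere. Its conditional variances are therefore positive. Multiplying back by the distances gives a contradiction. $\square$

### B.2 Exploring an orbit

We reveal $g$ and $g'$ at successive iterates, possibly after revealing one or both at a bounded number of other points. Each new point is determined by what is already known, so the conditional law of $g$ stays Gaussian. If $b\ne0$, we may also explore backward in time.

Fix a constant $w\ge1$, equal to 1 unless specified. An iterate is:

- *fresh* if it is at distance at least $w$ from all previously revealed points, and *stale* otherwise;
- *slow* if $|g'|<\kappa^\varepsilon$ there;
- *steep* if $|g'|\ge\kappa^{1-\varepsilon}$ there.

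By Lemma B.2, at a fresh iterate,
$$P(|g'|\le x\mid\text{past})\le Cx/\kappa.\tag{3}$$

Call a step *free* if, given the past, the next iterate $t$ has density at most $C/\kappa$ and
$$g=g_t:=g_*+t\psi,$$
where $g_*$ is independent of $t$, $\psi$ is known, and $|\psi|+|\psi'|\le C$. Choosing $t$ uniformly in $I$ is a free step with $\psi=0$. By Lemma B.2 and Gaussian regression, the step out of a fresh iterate is free, even if $g'$ is revealed there first.

**Lemma B.3.** *Consider the $m$ iterates following a free step. Probabilities are conditional on the past, and events are intersected with $\mathcal R$ and with the requirement that all points lie in $I$.*

*(a) Some iterate is stale with probability at most $C/\kappa$. Some iterate is stale or slow with probability at most $C\kappa^{\varepsilon-1}$.*

*(b) Let the set $S$ be determined by the past and $g_*$. The probability that the first $k\ge0$ iterates are stale and not slow, and the next lies in $S$, is $\lesssim\kappa^{-1-k\varepsilon}E|S|$.*

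*(c) Suppose the points revealed so far are separated. The probability that some stale iterate is slow or precedes a slow iterate is $\lesssim\kappa^{\varepsilon-2}$.*

*(d) Let $k_0=4\lceil4/\varepsilon\rceil$. The probability that no stale iterate is slow, but more than $k_0$ iterates are stale or not steep, is $\lesssim\kappa^{-4}$.*

*Proof.* (a) Use (3) and the density bound at each free step.

(b) The case $k=0$ is immediate. Otherwise the first $k$ iterates lie in the $(mw+1)$-neighborhood $U$ of the revealed points, which has bounded measure. Fix $g_*$ and restrict $t$ to a unit interval. Choose $t_0$ in this interval for which $\mathcal R$ holds; if none exists, the interval contributes nothing.

By (R2), the set $\{x\in U:|g_{t_0}'(x)|\ge\kappa^\varepsilon/2\}$ has $O(L^3)$ components. For each $t$ in the interval, it contains all non-slow points of $U$, and $|g_t'|\ge\kappa^\varepsilon/3$ on it. Prescribe a component for each of the $k$ iterates. There are $\lesssim1$ choices. Derivatives in $t$ satisfy
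$$\dot y_{n+1}=g_t'(y_n)\dot y_n-b\dot y_{n-1}+\psi(y_n),\qquad\dot y_0=0,\quad\dot y_1=1.$$
By induction, the admissible $t$ form an interval on which $|\dot y_{n+1}|\ge\frac14\kappa^\varepsilon|\dot y_n|$. Those with $y_{k+1}\in S$ have measure at most $C\kappa^{-k\varepsilon}|S|$. Multiply by the density bound. The backward case is the same.

(c) Condition on the past just before the first stale iterate. The revealed points are still separated. If the run of stale iterates starting there contains a slow one, the first such iterate lies in
$$S=\{x\in U:|g_t'(x)|\le2\kappa^\varepsilon\text{ for some integer }t\in U\}.$$
Let $\Delta(x)$ be the distance to the revealed points. Lemma B.2(2) gives
$$E|S|\le C\int_U\min\{1,\kappa^{\varepsilon-1}/\langle\Delta(x)\rangle\}\,dx\lesssim\kappa^{\varepsilon-1},$$
and (b) applies. Otherwise the run is followed by a fresh iterate. Starting the run has probability at most $C/\kappa$. By (3) and (a), a later slow iterate has conditional probability at most $C\kappa^{\varepsilon-1}$.

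(d) Each run starts at a free step, so four runs occur with probability $O(\kappa^{-4})$. By (b) with $S=U$, a run of more than $\lceil4/\varepsilon\rceil$ non-slow iterates has probability $\lesssim\kappa^{-4}$. By (3), the same bound holds for $\lceil4/\varepsilon\rceil$ fresh iterates that are not steep. $\square$

Note that $k_0$ depends on neither $m$ nor $w$.

### B.3 Loss of expansion in the presence of an equilibrium

Choose $\tau\in(2\sqrt b,1+b)$ if $b>0$, $\tau\in(-1-b,0)$ if $b<0$, and $\tau=0$ if $b=0$. Let $\varsigma=-1$ if $b<0$, and $\varsigma=1$ otherwise. For $c\in[\kappa,2\kappa]$ and a small constant $\theta\in(0,1)$, define
$$
\begin{aligned}
T_c&=\{|g(c)-(1+b)c|\le\theta/\kappa,\ |g'(c)-\tau|\le\theta\},\\
\mathcal C_c&=\{1\le\varsigma F''\le2\text{ on }[c-2,c+2]\}.
\end{aligned}
$$
Then $P(T_c)\asymp\kappa^{-3}$. Write $P_c=P(\,\cdot\mid T_c)$. Explorations under $P_c$ begin by revealing $g(c)$ and $g'(c)$.

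No nonzero continuous linear functional on $C^2[-2,2]$ annihilates $F$, since its Fourier transform would vanish almost everywhere. Hence $F''$ has full support on $[c-2,c+2]$ given $(F(c),F'(c))$. On $T_c$ this pair ranges over a bounded set, so $P_c(\mathcal C_c)\ge p_0>0$ uniformly in $c$ and $\kappa$.

Along an orbit, let $H$ be the tridiagonal matrix with diagonal $g'(y_n)$, superdiagonal $-1$ and subdiagonal $-b$. Let $H_\Sigma$ be its principal submatrix on an index set $\Sigma$, and put $D_{i,j}=\det H_{[i,j]}$, with $D_{i,i-1}=1$. Define
$$
\mathcal B_m=\begin{cases}
\{(y_0,y_1):y_0,\dots,y_{m+1}\in I,\ |D_{1,m}|<2\kappa^{(1-2\varepsilon)m}\},&b\ne0,\\
\{x\in I:|(g^k)'(x)|<\lambda^k\text{ for }1\le k\le m\},&b=0,
\end{cases}
$$
where $g^k$ is the $k$th iterate of $g$.

**Lemma B.4.** *For $m\ge m_0(\varepsilon)$, we have $E_c[\,|\mathcal B_m|;\mathcal R\cap\mathcal C_c]\lesssim\kappa^{4\varepsilon-d/2}$.*

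*Proof.* Let $b=0$ and start uniformly in $I$. Use (3) and Lemma B.3(c),(d). Outside probability $\lesssim\kappa^{\varepsilon-2}$, all iterates have $|g'|\ge1/\kappa$ and all but $k_0$ are steep. For large $m$, this gives $|(g^m)'|\ge\lambda^m$.

Let $b\ne0$, and take $(y_0,y_1)$ uniform in $I^2$, independent of $g$. The *cost* of an event is its probability after intersection with $\mathcal R\cap\mathcal C_c\cap\{y_0,\dots,y_{m+1}\in I\}$. The map $(y_0,y_1)\mapsto(y_1,y_2)$ is a bijection with Jacobian $b$. So, up to a constant factor, any consecutive pair may be treated as uniform. We examine $y_1,\dots,y_m$ and discard events of total cost $\lesssim\kappa^{4\varepsilon-4}$.

*Step 1: there are at most three slow iterates.* Suppose there are at least three. Shift time so that $i<0<j$ index the first, second and last. We claim that failure of $c,y_i,\dots,y_j$ to be separated costs $\lesssim\kappa^{3\varepsilon-4}$.

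First let $|y_0-c|\ge1$. There are three successive costs.

- Reveal $g'(y_0)$ but not $g(y_0)$. Slowness costs $C\kappa^{\varepsilon-1}$.
- Explore in one direction, with the first iterate uniform. Stop at the first slow or stale iterate, revealing nothing at a stale one. By (a), this costs $C\kappa^{\varepsilon-1}$.
- The revealed points are separated, and the step from $y_0$ in the other direction is free. By (c), meeting a stale iterate there no later than a slow one costs $\lesssim\kappa^{\varepsilon-2}$.

If separation fails, all three events occur for one order of exploration. Go forward first if $c,y_i,\dots,y_0$ are not separated, and backward first otherwise.

Now let $|y_0-c|<1$. On $T_c\cap\mathcal C_c$, slowness forces $|y_0-c|\le2\kappa^{\varepsilon-1}$, which costs $C\kappa^{\varepsilon-2}$. It also gives
$$|(y_1-c)+b(y_{-1}-c)|\le1.$$
Take a large constant $w$. If $|y_1-c|<w$, part (c) with this $w$ gives a further factor $\lesssim\kappa^{\varepsilon-2}$.

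Otherwise $y_1,y_{-1},c$ are mutually at least 2 apart, since $b\ne-1$. Reveal $g(y_0)$. Explore forward to the first slow or stale iterate, also counting points within 1 of $y_{-1}$ as stale. Then explore backward from the still fresh $y_{-1}$. Each direction costs $C\kappa^{\varepsilon-1}$, which proves the claim.

Finally, four slow iterates in a separated stretch cost $C\kappa^{4\varepsilon-4}$ by (3).

*Step 2: slow iterates are at least $\kappa^{-4}$ from each other and from $c$.* Being that close to $c$ costs $O(\kappa^{-5})$. By Step 1, it remains to treat exactly two slow iterates $y_i,y_j$, with $i<j$. Explore forward from the uniform pair $(y_i,y_{i+1})$. Between the last free step and $y_j$, all iterates are stale and not slow. Part (b), with $S=[y_i-\kappa^{-4},y_i+\kappa^{-4}]$, bounds the cost by $\lesssim\kappa^{-5}$.

*Step 3: clusters are bounded.* The slow iterates divide the window into at most four segments. Apply (d) to each segment, explored on its own. With $k_1=4k_0+11$, at most $k_1$ iterates in the window are not steep. Also, at most $k_1$ lie at distance less than 1 from any given point.

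*Step 4: the determinant is large.* Call an iterate *very slow* if $|g'|<\kappa^\varepsilon/2$. Any point within $\kappa^{-4}$ of it is slow. By Steps 2 and 3, a very slow $y_n$ therefore satisfies
$$\langle y_n-c\rangle\prod_{i\ne n}\langle y_n-y_i\rangle\ge\kappa^{-4k_1}.\tag{4}$$

Condition on the orbit, on $g(c),g'(c)$, and on $g'$ at the other iterates. This determines whether (4) holds. If it does, Lemma B.2 gives $\operatorname{sd}g'(y_n)\ge\kappa^{1-8k_1}/C$. For $n\notin\Sigma$, the determinant $\det H_{\Sigma\cup\{n\}}$ is affine in $g'(y_n)$ with slope $\det H_\Sigma$. Outside cost $O(\kappa^{-5})$, every such $n$ and $\Sigma$ thus satisfy
$$|\det H_{\Sigma\cup\{n\}}|\ge\kappa^{-8k_1-4}|\det H_\Sigma|.$$

Take $\Sigma$ to be the indices that are not very slow. Diagonal dominance gives
$$|\det H_\Sigma|\ge\prod_{n\in\Sigma}(|g'(y_n)|-2)\ge(\kappa^{1-\varepsilon}/2)^{m-k_1}.$$
Add the remaining indices, of which there are at most three. Since $k_1$ does not depend on $m$, we get $|D_{1,m}|\ge2\kappa^{(1-2\varepsilon)m}$ for large $m$. $\square$

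### B.4 Records

Fix $g$ satisfying $\mathcal R$, and fix $|\xi|\le L$. Regard the orbit as a function of $t=y_0$, and put $u_n=dy_n/dt$. Call $n\ge1$ a *record* at $t$ if $|u_i|\le\lambda^{i-n}|u_n|$ for $0\le i\le n$.

**Lemma B.5.** *Let $n$ be a record at $t$, with $y_0,\dots,y_n\in\frac12I$, and put $U=|u_n(t)|$. For $|t'-t|\le\ell/U$ and $i\le n$,*
$$|u_i(t')-u_i(t)|\le\tfrac12\lambda^{i-n}U,\qquad|u_n'(t')|\le U^2/(2\ell).$$
*If $b\ne0$, the same holds for the backward recursion when one iterate is varied and its successor is fixed.*

*Proof.* In either direction, differentiating twice and using induction gives $|u_k'|\le\sum_{i<k}\Lambda^{k-i}u_i^2$. As long as $|u_i|\le2\lambda^{i-n}U$ for all $i\le n$, the orbit stays in $I$ and
$$|u_k'|\le4U^2\lambda^{2(k-n)}\sum_{j\ge1}(\Lambda/\lambda^2)^j\le\lambda^{2(k-n)}U^2/(2\ell).$$
Integration gives the first bound. It is strictly stronger than the bound assumed, so continuity extends it over the whole interval. $\square$

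For a record $n$ at $|t|\le L$, take the dyadic interval containing $t$ with length in $(\ell/2U,\ell/U]$. Call it a *cell of time $n$*. By keeping maximal cells, we can cover any set of points with chosen records by disjoint cells. Lemma B.5 gives the following on a cell.

- $y_n$ is monotone, and its range has length between $\ell/4$ and $3\ell/2$.
- $|dy_{n-1}/dy_n|\le3/\lambda$, and $|g'(y_{n-1})|\ge\lambda/4$ if $n\ge2$.
- Under the uniform or the Gaussian law of $t$, conditioned on the cell, $y_n$ has density between $1/(C\ell)$ and $C/\ell$. This density has total variation at most $C/\ell$.

Fix an odd $m=2r-1\ge m_0(\varepsilon)$ and then a sufficiently large $M$. Let $\mathcal A$ be the set of $t\in[-1,1]$ for which $|u_1|\ge\lambda$ and $y_1,\dots,y_{M+2m}$ are steep. Put $N_0=\lfloor\kappa^{d-90\varepsilon}\rfloor$.

**Lemma B.6.** *If $|\mathcal A|\ge1$ and $|\mathcal B_m|\le\kappa^{5\varepsilon-d/2}$, then*
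$$\sum_{n\le N_0}|\{t\in[-1,1]:n\text{ is a record}\}|\ge N_0/C.$$

*Proof.* Let $b=0$. Time 1 is a record on $\mathcal A$. A record $n$ is followed by another within $m$ steps unless $y_n\in\mathcal B_m$. Covering by cells bounds the measure of this exception by $C|\mathcal B_m|/\ell$. The sum over $n\le N_0$ is $o(1)$, which proves this case.

Let $b\ne0$. Call time $n\ge r$ *sound* if $|D_{n-r+1,n+r-1}|\ge\kappa^{(1-2\varepsilon)m}$.

*Step 1: sound times produce records.* By Cramer's rule, any solution of $v_{k+1}+bv_{k-1}=g'(y_k)v_k$ satisfies
$$D_{i,j}v_k=D_{i,k-1}v_{j+1}+b^{k-i+1}D_{k+1,j}v_{i-1}\qquad(i\le k\le j).$$
Also $|D_{i,j}|\le\Lambda^{j-i+1}$. Put $\nu=\kappa^{1-4\varepsilon}$. At a sound time $n$, with $v^*=\max(|v_{n-r}|,|v_{n+r}|)$, we obtain
$$\nu^r|v_n|\le v^*,\qquad|v_k|\le2\Lambda^mv^*\quad(|k-n|\le r).\tag{5}$$

Read a nonzero solution forward or backward as $v_0,v_1,\dots$. Suppose that $|v_0|\le|v_r|$ and that the times indexed $r,2r,\dots$ are sound. By (5), $|v_{(j+1)r}|\ge\nu^r|v_{jr}|$ for $j\ge1$.

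Put $R_i=\max_{k\le i}\lambda^{-k}|v_k|$. For $j\ge2$, (5) also gives $R_{jr}\le\kappa^{C_r}\lambda^{-jr}|v_{jr}|$, where $C_r$ depends only on $r$. After enlarging $C_r$,
$$R_{p+M}/R_p\ge\kappa^{16\varepsilon M-C_r}\qquad(p\ge1).$$
The sequence $R_i$ increases only at records, each time by at most $\Lambda/\lambda=\kappa^{20\varepsilon+o(1)}$. So for large $M$, at least $3M/4$ indices in $(p,p+M]$ are records. This uses soundness only up to index $p+M$.

*Step 2: the first unsound time is late.* Suppose $t\in\mathcal A$ has first unsound time $n+r$. The definition of $\mathcal A$ gives $n>M+m$ and $|u_0|\le|u_r|$. Let $v$ be the solution with $v_{n+1}=0$ and $v_n=1$. Apply Step 1 to $u$ forward and to $v$ backward. There is then $k\in(n-M,n-M/4]$ such that $k$ is a forward record and $k-1$ is a backward record.

Fix $n$ and $k$, and cover the corresponding $t$ by disjoint cells of time $k$. In one cell, $(y_{k-1},y_k)$ traces a curve $\mathcal K$ with $|dy_{k-1}/dy_k|\le3/\lambda$. Let $S$ be the set of values $y_k$ arising from the $t$ under consideration.

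For each such orbit, hold $y_{n+1}$ fixed and vary $y_n$ by at most
$$\varrho=\ell/|v_{k-1}|\le\ell\lambda^{-M/4}.$$
For large $M$, this changes the next $m+1$ iterates and $D_{n+1,n+m}$ by less than 1. The resulting segment therefore lies in $\mathcal B_m$.

By the backward form of Lemma B.5, its preimage in the $(y_{k-1},y_k)$-plane has $|dy_k/dy_{k-1}|\le3/\lambda$. It meets $\mathcal K$ only once. Hence, for a fixed value of $y_{n+1}$, no segment contains the center of another, and the concentric segments of half the length are disjoint.

Since $v_{k-1}=D_{k,n}/b^{n-k+1}$, along $\mathcal K$ we have
$$\Big|\frac{dy_{n+1}}{dy_k}\Big|=|b|^{n-k+1}\Big|v_{k-1}-\frac{dy_{k-1}}{dy_k}v_k\Big|\ge\frac{\ell}{C\varrho}.$$
Change variables, summing over the points of $S$ with a given $y_{n+1}$:
$$|S|\le\frac C\ell\int\sum\varrho\;dy_{n+1}\le\frac{C|\mathcal B_m|}{\ell}.$$
The corresponding proportion of the cell is at most $C|\mathcal B_m|/\ell^2\lesssim\kappa^{85\varepsilon-4}$. Summing over cells, $k$ and $n\le N_0$ gives $o(1)$. For the remaining $t\in\mathcal A$, Step 1 gives at least $N_0/2$ records. $\square$

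### B.5 Capture by the equilibrium

**Lemma B.7.** *On $\mathcal R\cap T_c\cap\mathcal C_c$, there is an equilibrium $c^*$ with $|c^*-c|\le1/2$ and the following property. In every cell of time $n$, a proportion $\gtrsim\kappa^{-d}$ of the orbits converge to $c^*$ and stay within $1/\kappa$ of it from time $n+L$ on.*

*Proof. Step 1: the local basin.* We have $\tau\ne1+b$, and $|g''|\le2\kappa$ near $c$. For small $\theta$, the equation $g(c^*)=(1+b)c^*$ therefore has a solution with $|c^*-c|\le C\theta/\kappa$. Its slope $\tau^*=g'(c^*)$ is within $C\theta$ of $\tau$. With $\zeta_n=\kappa(y_n-c^*)$,
$$\zeta_{n+1}+b\zeta_{n-1}=\tau^*\zeta_n+\varsigma f(\zeta_n),$$
where $f(0)=f'(0)=0$ and $1\le f''\le2$ on $[-3\kappa/2,3\kappa/2]$.

The linear part is uniformly stable, because $|\tau|<1+b$. So there is a constant $r_0>0$ such that $|\zeta_0|,|\zeta_1|\le2r_0$ implies $\zeta_n\to0$ and $|\zeta_n|\le1$ for all $n\ge0$. Call such an orbit *trapped*.

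*Step 2: an arc in the basin, for $b\ne0$.* Run the recursion backward, writing $\omega_j=\zeta_{-j}$, from $\omega_{-1}=0$ and $\omega_0=x\in[0,r_0]$. Until the orbit exceeds $\kappa$,
$$\omega_{j+1}\ge\omega_{j-1}/|b|,\qquad\omega_{j+1}\ge\omega_j^2/2.\tag{6}$$
For $b<0$, this follows from $|b|\omega_{j+1}=|\tau^*|\omega_j+f(\omega_j)+\omega_{j-1}$. For $b>0$, the inequality $\tau^*\ge2\sqrt b$ gives inductively $\omega_{j+1}\ge\omega_j/\sqrt b+\omega_j^2/2$, which implies (6).

Let $j_0$ be the first index at which $\omega_{j_0}\ge\kappa$ for some $x$. By (6), $j_0=O(\log L)$. Choose an interval of $x$ that $\omega_{j_0}$ maps onto $[\kappa/2,\kappa]$. On it, (6) gives $\omega_{j_0-i}\le2\kappa^{2^{-i}}$. Small errors in $(\omega_{j_0},\omega_{j_0-1})$ are thus amplified, on the way forward to $(\omega_0,\omega_{-1})$, by at most
$$\prod_{i=1}^{j_0}C\kappa^{2^{-i}}\lesssim\kappa.$$

In the original coordinates we have an arc joining the left and right sides of the rectangle
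$$[c^*+\tfrac12,c^*+1]\times[c^*-1,c^*+1].$$
Every pair within distance $\kappa^{-2-o(1)}$ of this arc is trapped after $j_0$ steps.

*Step 3: steering a cell.* Relabel the time of the cell as 1, and let $J_0,J_1$ be the ranges of $y_0,y_1$. Choose $x_0\in J_0$ and $x_1\in J_1$, and set $x_{i+1}=ax_i-bx_{i-1}$. For some $k=O(\log L)$ with $k\ge2$, we have $|x_{k-1}|,|x_k|\le\kappa$. Put $J_i=[x_i-\kappa,x_i+\kappa]$ for $2\le i\le k$.

If $b=0$, put $J_{k+1}=[c^*-r_0/\kappa,c^*+r_0/\kappa]$. If $b\ne0$, put
$$J_{k+1}=\Big\{y:\Big|by+c^*-\tfrac12\big(g(c^*+\tfrac12)+g(c^*+1)\big)\Big|\le\frac{\kappa}{10}\Big\},\qquad J_{k+2}=[c^*+\tfrac12,c^*+1].$$
For a large enough constant $K$, the conditions $y_{i-1}\in J_{i-1}$ and $y_i\in J_i$ imply
$$J_{i+1}\subset ay_i-by_{i-1}+[-K\kappa,K\kappa].$$

Consider an interval of values of $y_1$ on which $y_{i-1}\in J_{i-1}$ and which $y_i$ maps onto $J_i$. By (R3) and continuity, it contains $\lfloor|J_i|/L^4\rfloor$ non-overlapping intervals that $y_{i+1}$ maps onto $J_{i+1}$. Note also that $|dy_{i+1}/dy_1|\le\Lambda^i$ and $L^{Ck}=\kappa^{o(1)}$.

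For $b=0$, we obtain $\gtrsim\ell\kappa^{k-1}$ intervals mapped onto $J_{k+1}$, each of length $\gtrsim\kappa^{-1-k}$. Their total length is $\gtrsim\ell\kappa^{-2}$.

For $b\ne0$, we obtain $\gtrsim\ell\kappa^k$ intervals mapped onto $J_{k+2}$. On $\mathcal C_c$ we have $|g(c^*+1)-g(c^*+\frac12)|\ge\kappa/3$. So on each interval, $y_{k+3}$ takes values below $c^*-1$ and above $c^*+1$. The curve $(y_{k+2},y_{k+3})$ crosses the rectangle vertically and must meet the arc. Each interval contributes measure $\gtrsim\kappa^{-2}\Lambda^{-k-2}$, for a total $\gtrsim\ell\kappa^{-4}$.

In both cases, trapping takes $O(\log L)\le L$ steps. $\square$

### B.6 Proofs of Theorems 2.1 and 2.2

*Lower bound in Theorem 2.1.* Let $Z=|\{x\in[\kappa,2\kappa]:T_x\text{ holds}\}|$. On $T_c\cap\mathcal C_c$, the points with $|x-c|<1$ contribute at most $4/\kappa$. By Lemma B.2, the others contribute $O(\kappa^{-2})$ in $P_c$-expectation.

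Let $\mathcal G_c$ be the part of $T_c\cap\mathcal C_c\cap\mathcal R$ on which
$$|\xi|\le L,\qquad Z\le5/\kappa,\qquad|\mathcal A|\ge1,\qquad|\mathcal B_m|\le\kappa^{5\varepsilon-d/2}.$$
By (3) and Lemma B.3(a), each $t\in[-1,1]$ belongs to $\mathcal A$ with $P_c$-probability $1-o(1)$. Lemma B.4 and Markov's inequality then give $P_c(\mathcal G_c)\ge p_0/2$.

On $\mathcal G_c$, cover the points of $[-1,1]$ with record $n$ by disjoint cells, and apply Lemma B.7. By Lemma B.6, the trapped subsets have measures summing over $n\le N_0$ to $\gtrsim N_0\kappa^{-d}$.

A point counted at time $n$ belongs to no cell of time greater than $n+L+2$, because $g'$ is bounded along a trapped orbit. So each point is counted $O(L)$ times. The density of $y_0$ is bounded below on $[-1,1]$. Thus $\mathcal G_c$ is contained in the event
$$\Omega=\{P(\text{trapping by time }N_0+L\text{ at an equilibrium above }\kappa-1\mid V,\xi)\ge\kappa^{-91\varepsilon}\}.$$

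Now $\int_\kappa^{2\kappa}1_{\mathcal G_c}\,dc\le(5/\kappa)1_\Omega$. Taking expectations gives $P(\Omega)\ge1/(C\kappa)$. Choose $92\varepsilon<\gamma$, and note that $N_0+L\le\kappa^d/L^3$.

*Upper bound in Theorem 2.1.* Any limit $x$ solves $g(x)=(1+b)x$. By analyticity, there are countably many solutions. Suppose $|g'(x)|>1+b$.

- If $b\ne0$, the point is a saddle and its stable set has zero area. Given $V$, the pair $(y_0,y_1)$ has a density.
- If $b=0$, the point is repelling and only its countably many preimages converge to it. Given $V$, the law of $y_1$ has no atoms.

Almost surely, then, freezing requires a solution with $|g'(x)|\le1+b$.

The variables $F(x)$ and $F'(x)$ are independent, with variances 1 and 3. Let $\phi$ be the standard normal density. By the Kac–Rice formula (Azaïs and Wschebor, 2009), the expected number of such solutions is
$$\int\frac1\kappa\,\phi\Big(\frac{(1+b-a)x}{\kappa}\Big)dx\cdot E\big[|g'(0)-1-b|;\,|g'(0)|\le1+b\big]\le\frac{2(1+b)^2}{(1+b-a)\sqrt{6\pi}\,\kappa}.$$
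Finally, $1+b-a=(1-\alpha^2)(1-\beta)$. $\square$

*Proof of Theorem 2.2.* The transformation $(y_0,\xi,F(\cdot))\mapsto(-y_0,-\xi,-F(-\cdot))$ preserves the law and reverses the sign of the orbit. Hence $Ey_n=0$.

Take the event in the last assertion of Theorem 2.1, with $\gamma/2$ in place of $\gamma$. Intersect it with the event that the orbit stays in $I$. By Lemma B.1, the intersection has probability at least $\frac12\kappa^{-1-\gamma/2}$.

For $N\ge\kappa^d$, the terms before time $\kappa^d/L^3$ contribute at most $\kappa/L$ in absolute value to $\bar y_N$. So $\bar y_N\ge\kappa/2$ on this event, and $\operatorname{var}(\bar y_N)\ge\kappa^{1-\gamma/2}/8$. Lemma B.1 gives $\sup_n\operatorname{var}(y_n)\lesssim\kappa^2$, and both bounds follow. $\square$

### B.7 Proof of Theorem 2.3

Let $b=0$. Then $|a|<1$, and $g(I)\subset I$ on $\mathcal R$. We first show that, for most potentials, $\mathcal B_m$ can be made smaller than any given power of $\kappa$.

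**Lemma B.8.** *For each $A>0$ there is $m$ such that $P(|\mathcal B_m|>\kappa^{-A})\lesssim\kappa^{2\varepsilon-1}$.*

*Proof.* Work on $\mathcal R$ and write $x_n=g^n(x)$ for $n\ge0$. Call a random subset of $I$ *negligible* if its expected measure is $\lesssim\kappa^{-A-3}$. By Markov's inequality, we may discard any fixed number of negligible sets.

*Step 1: a crude derivative bound.* Define $B_n=2n+A+3+\sum_{i<n}B_i$. By (R2), $g^n$ has at most $\kappa^{2n}$ monotone branches. The points for which $n$ is the first index with $|g'(x_n)|<\kappa^{-B_n}$ therefore have measure at most
$$\kappa^{2n+\sum_{i<n}B_i}\,|\{y\in I:|g'(y)|<\kappa^{-B_n}\}|.$$
This set is negligible. We may thus assume $|g'(x_n)|\ge\kappa^{-B_n}$ up to any fixed time.

*Step 2: orbits are not confined.* Given $q\ge1$, put
$$k=q+k_0+1,\qquad B=2q+A+4,\qquad l=l(q)=k(\lceil B/\varepsilon\rceil+1).$$
Call $x$ *confined* if at most $q$ of $x_0,\dots,x_l$ are fresh. We claim that, outside an event of probability $\lesssim\kappa^{2\varepsilon-1}$, all confined points lie in a negligible set.

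Define
$$\Theta_n(x)=\frac{\Lambda|(g^n)'(x)|}{|g'(x_n)|},\qquad\mu(dy)=\Theta_0(y)\,1\{y\in I,\ |g'(y)|\ge\tfrac12\kappa^{-B_l}\}\,dy.$$
Then $\Theta_0\ge1$ and $E\mu(I)\lesssim\kappa$.

A confined orbit lies in $q$ intervals of radius $l$. Choose their centers to the nearest integer, and then a monotone branch of $g$ at each step. This covers the confined points by $\lesssim\kappa^{2q}$ intervals on which all $g^n$, $n\le l$, are monotone. On each interval, a change of variables bounds the measure of the remaining points with $\Theta_n>\kappa^B$ by $\kappa^{-B}\mu(I)$. These points form a negligible set.

Suppose some other confined point $x$ exists. Start at index 0, and repeatedly move at most $k$ steps ahead to an index where $\Theta$ is larger by a factor exceeding $\kappa^\varepsilon$. Since $\Theta_n\le\kappa^B$, this procedure stops at some $n\le l-k$. The point $z=x_n$ satisfies $\Theta_j(z)\le\kappa^\varepsilon\Theta_0(z)$ for $j\le k$.

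Let $z'\in I$ satisfy $|z'-z|\le1/(10k\kappa^\varepsilon\Theta_0(z))$. Induction on $j\le k$, using $|g''|\le\Lambda$, gives
$$|(g^j)'(z')|\le2|(g^j)'(z)|,\qquad|z_j'-z_j|\le\frac{|g'(z_j)|}{5k\Lambda},\qquad\Big|\frac{g'(z_j')}{g'(z_j)}-1\Big|\le\frac1{5k}.$$
These $z'$ have $\mu$-measure at least $\kappa^{-\varepsilon}/(20k)$. Their first $k$ iterates lie in $q$ intervals of radius $l+1$. So more than $k_0$ of them are stale for $w=2l+3$.

For a fixed $z'$, Lemma B.3(c),(d) bound the probability of this event, given $g'(z')$, by $\lesssim\kappa^{\varepsilon-2}$. The expected $\mu$-measure of all such points is therefore $\lesssim\kappa^{\varepsilon-1}$. Markov's inequality proves the claim.

*Step 3: expansion resumes.* Call a fresh iterate *defective* if it is not steep or its successor is stale. This has conditional probability at most $C\kappa^{-\varepsilon}$. The points with at least $j_*=\lceil(A+4)/\varepsilon\rceil$ defects before a fixed time form a negligible set.

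Set $q_0=1$ and $l_j=l(q_j)$. Choose $q_{j+1}>l_j$ so large that
$$(1-\varepsilon)(q_{j+1}-l_j)-\sum_{i\le l_j}B_i\ge(1-20\varepsilon)q_{j+1}.$$
Take $m=q_{j_*}$, and apply Step 2 to each $q_j$ with $j<j_*$.

Every remaining point has no defect in some $[q_j,q_{j+1})$. By Step 2, it has a fresh iterate in $[q_j,l_j]$. All iterates from that one to $q_{j+1}-1$ are then fresh and steep. Hence $|(g^{q_{j+1}})'(x)|\ge\lambda^{q_{j+1}}$, so $x\notin\mathcal B_m$. $\square$

*Proof of Theorem 2.3.* Apply Lemma B.8 with $A+2$. We may increase $m$, since $\mathcal B_m$ decreases with $m$. The event
$$\mathcal G=\mathcal R\cap\{|\xi|\le L,\ |\mathcal B_m|\le\kappa^{-A-2}\}$$
satisfies $P(\mathcal G^c)\lesssim\kappa^{2\varepsilon-1}$. Let $E_0$ denote expectation over $t=y_0$, given $(V,\xi)\in\mathcal G$.

Call $t$ *good* if $|t|\le L$ and every $m$ consecutive times in $[1,N]$ contain a record. Let $p$ be the conditional probability that $t$ is not good.

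Outside probability $\lesssim\kappa^{\varepsilon-1}$, we have $|u_1|\ge1$, and by Lemma B.3(a),(d), none of $y_1,\dots,y_{m-1}$ is slow and all but $k_0$ are steep. There is then a record by time $m$. As in Lemma B.6, a later gap has probability at most $CN|\mathcal B_m|/\ell$. Therefore $E[p;\mathcal G]\lesssim\kappa^{\varepsilon-1}$.

Let $\tilde F$ be $F$ truncated to $[-L,L]$, and put
$$S_n=\sum_{i=1}^n\tilde F(y_i),\qquad\Gamma=\max_{0\le j<m}\ \sup_{J\subset I}\Big|\int_J\tilde F(g^j(y))\,dy\Big|,$$
where $J$ ranges over intervals.

Fix $y,y'$ with $|y-y'|\ge L$. By Lemma B.2, the $2j+2$ points of their orbits up to time $j$ are mutually at least $L$ apart with probability $1-O(L/\kappa)$. On this event, the conditional mean of $F$ at the last point is at most $e^{-L^2/3}$ times the sum of the other values $|F|$. Hence
$$|E[\tilde F(g^j(y))\tilde F(g^j(y'))]|\lesssim1/\kappa.$$
Each integral over an interval with $|J|\ge1$ thus has second moment $\lesssim|J|$. Every interval is a union of $O(L)$ dyadic intervals of length at least 1 and two shorter pieces. It follows that $E\Gamma^2\lesssim\kappa$.

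For $m+3<n\le N$, cover the good points by disjoint cells with times in $(n-m,n]$. On each cell, Lemma B.5 shows that $S_{n-m-3}$ varies by at most $1/\kappa$. Integration by parts against the cell density bounds the conditional mean of $\tilde F(y_n)$ in absolute value by $C\Gamma/\ell$. Thus
$$|E_0[S_{n-m-3}\tilde F(y_n)]|\le C(\Gamma/\ell)E_0|S_{n-m-3}|+C+NL^2p.$$

Put $S_*^2=\max_{n\le N}E_0S_n^2$. Expanding the squares gives $S_*^2\le CN(L^2+S_*\Gamma/\ell+NL^2p)$, and so
$$S_*^2/N^2\le C\big(L^2/N+\Gamma^2/\ell^2+L^2p\big).$$
For $|t|\le L$, summing (2) gives $(1-a)N\bar y_N=\kappa S_N+y_1-y_{N+1}$. Use Lemma B.1 for $|t|>L$ and on $\mathcal G^c$. For $\kappa\le N\le\kappa^A$, we obtain
$$\operatorname{var}(\bar y_N)\lesssim\kappa^{1+80\varepsilon}.$$

On a cell of time $n$, the density bound makes the conditional second moment of $y_n$ at least $\ell^2/C$. Each good point has at least $\lfloor N/m\rfloor$ records, and $Ey_n=0$. Hence
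$$N^{-1}\sum_{n=1}^N\operatorname{var}(y_n)\ge\ell^2/C\gtrsim\kappa^{2-80\varepsilon}.$$
So $\rho_N\lesssim\kappa^{-1+160\varepsilon}$. Taking $160\varepsilon<\gamma$ proves the upper bound, and Theorem 2.2 supplies the matching lower bound. $\square$

## References

Alves, J. F., Bonatti, C. and Viana, M. (2000). SRB measures for partially hyperbolic systems whose central direction is mostly expanding. *Inventiones Mathematicae* 140.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bhattacharya, S. (2026). Mean-square convergence of a new parameterized leapfrog scheme for Hamiltonian systems driven by Gaussian process potentials. arXiv:2602.14053.

Blumenthal, A. (2017). Statistical properties for compositions of standard maps with increasing coefficient. arXiv:1710.09058.

Blumenthal, A., Xue, J. and Young, L.-S. (2017). Lyapunov exponents for random perturbations of some area-preserving maps including the standard map. *Annals of Mathematics* 185.

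Guha, S. and Bhattacharya, S. (2014). Gaussian random functional dynamic spatio-temporal modeling of discrete time spatial time series data. arXiv:1405.6531.

Kaloshin, V. and Hunt, B. (2007). Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I. *Annals of Mathematics* 165.

Kesten, H. and Papanicolaou, G. (1980). A limit theorem for stochastic acceleration. *Communications in Mathematical Physics* 78.

Kozdoba, M. and Mannor, S. (2026). How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218.

Mazumder, S., Banerjee, S. and Bhattacharya, S. (2022, revised version). A new spatio-temporal model exploiting Hamiltonian equations. arXiv:2211.13478.

Pliss, V. A. (1972). On a conjecture of Smale. *Differentsial'nye Uravneniya* 8.

Takahasi, H. (2009). Asymptotic likelihood of chaos for smooth families of circle maps. arXiv:0908.0448.

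Tsujii, M. (1993). A proof of Benedicks–Carleson–Jacobson theorem. *Tokyo Journal of Mathematics* 16.

Wegner, F. (1981). Bounds on the density of states in disordered systems. *Zeitschrift für Physik B* 44.
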